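\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gfin}{\mathcal{G}_{\mathrm{fin}}}

\title{Mixed Engression: An Elementary Proof of the Finite-Sample Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed engression estimates the conditional distribution of a response with continuous and binary coordinates. It fits a sparse ReLU generator under a bounded energy loss and then thresholds the binary outputs. Hwang, Tan and Zhu (2026) obtained high-probability error bounds for this estimator under compositional H\"older smoothness, a uniform threshold-margin condition, and Gaussian or Student-$t$ structural noise. We give a short, self-contained proof of both bounds, with the same assumptions, architectures, rates and dependence on the dimensions. The main simplification is to approximate the noise quantile function in $L^1$, where its monotonicity suffices. One argument then covers every continuous, strictly increasing noise distribution function, and the two original bounds follow from two choices of a truncation level. The approximating networks are built at constant depth from linear interpolation, and the estimation error needs one application of Hoeffding's inequality. No external approximation or entropy theorem is used.
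\end{abstract}

\section{Introduction}

In distributional regression, the object to be estimated is the whole law of a response given its covariates. Engression \citep{SM25} represents this law by a neural network that transforms the covariates and independent noise. The network is trained with the energy score \citep{GR07}.

Convergence rates for engression with bounded responses were obtained by \citet{HXZ26}, \citet{CGS26} and \citet{CFG26}. The analysis of \citet{CGS26} treats compositional generators by combining the network theory of \citet{SH20} with separate bounds for the sampling and Monte Carlo errors. For discrete and mixed outcomes, \citet{SGB26} introduce link functions and prove representation results.

\citet{HTZ26} introduced mixed engression for responses with binary coordinates and unbounded continuous coordinates. Their main results, Theorems 4.3 and 4.5, bound the error of the fitted generator and of its thresholded version under Gaussian and Student-$t$ noise, respectively. Both assume compositional smoothness and a margin condition, and both rest on the approximation and covering bounds of \citet{SH20}. The difficulty is that the network receives uniform noise. It must therefore imitate an unbounded quantile function as well as a discontinuous threshold, using parameters in $[-1,1]$.

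We prove both theorems at full strength by an argument based on three observations.
\begin{enumerate}
\item \emph{The quantile function need not be differentiated.} A bounded energy distance is controlled by the expected distance under any coupling, so approximation in $L^1$ is enough. Clip the quantile function to $[-R,R]$. Since it is monotone, its linear interpolant on $N$ equal intervals has $L^1$ error at most $2R/N$. The noise law then enters only through $\Pr(|\epsilon_1|>R)$.
\item \emph{Constant depth is enough.} The prescribed width is at least of order $\sqrt n$. At this width, plain interpolation of $u^2$ gives multiplication to accuracy $1/n$, and only a bounded number of products is needed for each output. One rescaling at the end enforces the parameter bound. No deep multiplication network or layer-by-layer parameter count is required.
\item \emph{The Monte Carlo error needs no separate analysis.} A data point together with its auxiliary draws is a single i.i.d.\ observation with a bounded loss. A finite net and Hoeffding's inequality suffice, without chaining.
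\end{enumerate}

The individual tools have earlier sources. The kernel form of the energy distance and its comparison with couplings are standard \citep{Sej13,Sri10}. Approximation by local Taylor polynomials follows \citet{Y17}, and the simplicial partition of unity is that of \citet{Y18} and \citet{YZ20}. Computing the Taylor coefficients before multiplying appears in \citet{Lu21}, and approximation at fixed depth in \citet{PV18}. The exchange of large weights for width and depth is as in \citet[Proposition H.4]{OSB24}. The parameter net and the propagation of errors through a composition follow \citet{SH20}. We prove the versions that we need.

The text of \citet{HTZ26} available to us states its results without proofs, so our comparison is with the route outlined there. The threshold-transfer inequality is their Theorem 3.4. We reprove it for completeness. Since our argument gives exactly their constants, it may well coincide with theirs.

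\subsection{Notation}

Euclidean and maximum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$. We put $\sigma(u)=\max\{u,0\}$ and $\Pi(u)=\sigma(u)-\sigma(u-1)$. Scalar functions act on vectors coordinatewise. To \emph{clip} a number to an interval is to replace it by the nearest point of that interval. A \emph{box} is a product of compact intervals. For a smoothness index $\beta>0$, set $\lfloor\beta\rfloor=\lceil\beta\rceil-1$.

\section{Preliminaries}

This section recalls the loss and the estimator of \citet{HTZ26}.

\subsection{Mixed-Response Energy Distances}

The covariate is $X\in[0,1]^p$ and the response is $Y=(Y^c,Y^b)\in\R^{d_c}\times\{0,1\}^{d_b}$, with $d_c,d_b\ge1$ and $d=d_c+d_b$. Fix $\omega\in(0,1)$, and let $\rho(u)=u/(1+u)$ and $\|y\|_*^2=\|y^c\|^2/d_c+\|y^b\|^2/d_b$. The three discrepancies are
\[
\varphi_F(y,z)=\rho(\|y-z\|_*^2),\qquad \varphi_B(y,z)=\rho(\|y^b-z^b\|^2/d_b),\qquad \Phi=(1-\omega)\varphi_F+\omega\varphi_B .
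\]
Each discrepancy $\varphi$ defines an energy distance
\[
\ED_\varphi(P,Q)=2\E\varphi(Z,W)-\E\varphi(Z,Z')-\E\varphi(W,W'),
\]
where $Z,Z'\sim P$ and $W,W'\sim Q$ are independent. We abbreviate the subscripts to $F$, $B$ and $\Phi$.

Since $1-\rho(u)=\int_0^\infty e^{-v}e^{-vu}\,dv$, each $1-\varphi$ is a mixture of Gaussian kernels. It is therefore continuous and positive definite, and it equals one on the diagonal. Hence $1-\varphi(y,z)=\langle\psi_\varphi(y),\psi_\varphi(z)\rangle$ for a continuous map $\psi_\varphi$ into the unit sphere of a Hilbert space. Expanding the square gives
\begin{equation}\label{eq:hilbert}
\ED_\varphi(P,Q)^{1/2}=\|\E\psi_\varphi(Z)-\E\psi_\varphi(W)\| .
\end{equation}
Moreover, $\|\psi_\varphi(y)-\psi_\varphi(z)\|^2=2\varphi(y,z)\le2\min\{1,\|y-z\|_*^2\}$. Thus, for \emph{any} coupling $(Z,W)$ of $P$ and $Q$,
\begin{equation}\label{eq:coupling}
\ED_\varphi(P,Q)\le2\bigl(\E\min\{1,\|Z-W\|_*\}\bigr)^2 .
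\end{equation}

\subsection{Sparse ReLU Generators}

For $\boldsymbol p=(p+k,p_1,\ldots,p_L,d)$, the class $\mathcal G(L,\boldsymbol p,s)$ contains the maps
\[
h(z)=W_L\,\sigma(v_L+W_{L-1}\cdots\sigma(v_1+W_0z)\cdots)
\]
with hidden widths $p_1,\ldots,p_L$, all parameters in $[-1,1]$, and at most $s$ nonzero parameters. The generator class is $\Gfin=\{(h^c,\Pi(h^b)):h\in\mathcal G(L,\boldsymbol p,s)\}$, on the domain $[0,1]^{p+k}$.

Let $P_{g\mid X=x}$ be the law of $g(x,\xi)$ for $\xi\sim\mathrm{Unif}([0,1]^k)$, and define
\[
\cE_\varphi(g)=\E_X\,\ED_\varphi(P_{g\mid X},P_{Y\mid X}),\qquad\text{so that}\qquad \cE_\Phi=(1-\omega)\cE_F+\omega\cE_B .
\]
Thresholding is the map $\cT z=(z^c,\mathbf 1\{z^b\ge1/2\})$. Take i.i.d.\ data $(X_i,Y_i)_{i\le n}$ and, independently, $m\ge2$ i.i.d.\ copies $\xi_{ij}$ of $\xi$ for each $i$. The estimator $\hat g_{n,m}$ is any minimizer over $\Gfin$ of $n^{-1}\sum_iV_i(g)$, where
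\[
V_i(g)=\frac1m\sum_{j}\Phi\bigl(g(X_i,\xi_{ij}),Y_i\bigr)-\frac1{2m(m-1)}\sum_{j\ne j'}\Phi\bigl(g(X_i,\xi_{ij}),g(X_i,\xi_{ij'})\bigr).
\]

\section{Finite-Sample Theory}

We first state the model and three separate bounds, for estimation, approximation and thresholding. These give one theorem for general noise, which we then specialize to Gaussian and Student-$t$ noise. All proofs are in Appendix~\ref{app}.

\subsection{Compositional Model}

For a real function $f$ on a product of intervals, let
\[
[f]_\beta=\sum_{1\le|\alpha|<\beta}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{y\ne z}\frac{|\partial^\alpha f(y)-\partial^\alpha f(z)|}{\|y-z\|_\infty^{\beta-\lfloor\beta\rfloor}} .
\]
By this definition when $\beta\le1$, and by the mean value theorem when $\beta>1$,
\begin{equation}\label{eq:holder}
|f(y)-f(z)|\le[f]_\beta\,\|y-z\|_\infty^{\beta\wedge1}.
\end{equation}
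Consider a map $f=f_q\circ\cdots\circ f_0$ with $f_i:D_i\to D_{i+1}$, where the $D_i$ are products of intervals. We call $f$ \emph{compositional with parameters} $(q,\boldsymbol t,\boldsymbol\beta,\boldsymbol K)$ if each coordinate $f_{i,j}$ depends on a fixed set of at most $t_i$ arguments and $[f_{i,j}]_{\beta_i}\le K_i$.

\begin{assumption}[Shared structural noise]\label{as:model}
The coordinates of $\epsilon\in\R^k$ are i.i.d., independent of $X$, with a continuous, strictly increasing distribution function $F$, and
\[
Y^c=f^c(X,\epsilon),\qquad Y^b=\mathbf 1\{f^b(X,F(\epsilon))\ge0\}.
\]
For $a\in\{b,c\}$, the map $f^a$ is compositional with parameters $(q_a,\boldsymbol t_a,\boldsymbol\beta_a,\boldsymbol K_a)$.
\begin{enumerate}
\item[(i)] For $f^c$, we have $D_0=[0,1]^p\times\R^k$, the other $D_i$ are Euclidean spaces, and $|f^c_{i,j}(0)|\le C_{\rm anc}$.
\item[(ii)] For $f^b$, we have $D_0=[0,1]^{p+k}$ and $\|f^b_{i,j}\|_\infty\le K_{b,i}$. For $1\le i\le q_b$, the set $D_i$ is a box with endpoints in $[-K_{b,i},K_{b,i}]$.
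\end{enumerate}
\end{assumption}

\begin{assumption}[Uniform threshold margin]\label{as:margin}
There are $r_0>0$ and $C_\gamma<\infty$ with $\Pr(|f^b_j(x,\xi)|\le u)\le C_\gamma u$ for all $x$, all $j$ and all $0<u\le r_0$.
\end{assumption}

The Gaussian and Student-$t$ models of \citet[Assumptions 4.1, 4.2 and 4.4]{HTZ26} satisfy these conditions. By \emph{model constants} we mean the two sets of compositional parameters together with $C_{\rm anc}$, $C_\gamma$ and $r_0$. They do not include $F$, the dimensions $p,d,k$, or the intermediate widths of the compositions.

\medskip
\noindent\textbf{Rate Parameters.}
We keep the notation of \citet{HTZ26}:
\begin{gather*}
\beta^*_{a,i}=\beta_{a,i}\prod_{\ell>i}(\beta_{a,\ell}\wedge1),\qquad
\beta_a^*=\prod_{i}(\beta_{a,i}\wedge1),\qquad
\gamma_a=\min_i\frac{\beta^*_{a,i}}{t_{a,i}+\beta_{a,i}},\\
\lambda=\max\Bigl\{\frac12,\ \max_{a,i}\frac{t_{a,i}}{t_{a,i}+\beta_{a,i}}\Bigr\},\qquad
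\Gamma_c=\min\{\beta_c^*/2,\gamma_c\}.
\end{gather*}
The only new exponent is $\kappa=2+\max_i\beta_{c,i}$. The stochastic term is
\begin{gather*}
\mathcal S_{n,m}(\delta)=\bigl(n^{-1/2}+(nm)^{-1/2}\bigr)\bigl\{dn^\lambda\ell_n+\log(1/\delta)\bigr\}^{1/2},\\
\ell_n=\log n\log(p+k)+(\log n)^2\log d+(\log n)^3 .
\end{gather*}

\subsection{Estimation, Approximation and Threshold Transfer}

\begin{proposition}[Estimation]\label{pr:est}
Let $n,m,s\ge2$, $L\ge1$ and $\delta\in(0,1)$. For an absolute constant $C$, with probability at least $1-\delta$,
\[
\cE_\Phi(\hat g_{n,m})\le\inf_{g\in\Gfin}\cE_\Phi(g)+C\Bigl[\frac{s\{L\log s+\log(nd(p+k))\}+\log(1/\delta)}{n}\Bigr]^{1/2}.
\]
\end{proposition}

\begin{proposition}[Approximation]\label{pr:app}
Under Assumptions~\ref{as:model} and~\ref{as:margin}, there are $C_0,C\ge1$, depending only on the model constants, with the following property. Let $N\ge2$ be an integer, let $1\le R\le N$, and suppose that
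\begin{equation}\label{eq:room}
L\ge C_0,\qquad \min_{1\le\ell\le L}p_\ell\ge C_0dN,\qquad s\ge C_0d(N+L).
\end{equation}
Then, with $\Delta_N=N^{-\gamma_b/\lambda}+R^\kappa N^{-\Gamma_c/\lambda}$, some $g\in\Gfin$ satisfies
\[
\cE_\Phi(g)\le C\min\{\Delta_N,d\Delta_N^2\}+4k\Pr(|\epsilon_1|>R).
\]
\end{proposition}

\begin{proposition}[Threshold transfer]\label{pr:thr}
Every measurable generator $g$ with values in $\R^{d_c}\times[0,1]^{d_b}$ satisfies
\[
\cE_F(\cT g)\le2\cE_F(g)+\min\Bigl\{\frac{25}4\,\cE_B(g)^{1/2},\ 40\,d_b\,\cE_B(g)\Bigr\}.
\]
\end{proposition}

The first entry of this minimum is the bound of \citet[Theorem 3.4]{HTZ26}. The second is a by-product of the proof and is not needed for the main theorems.

\subsection{Finite-Sample Bounds under General Structural Noise}

Fix any $A\ge1$, and consider architectures with
\begin{equation}\label{eq:arch}
A^{-1}\log n\le L\le A\log n,\qquad \min_{1\le\ell\le L}p_\ell\ge A^{-1}dn^\lambda,\qquad A^{-1}dn^\lambda\le s\le A\,dn^\lambda\log n .
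\end{equation}
This covers the choice $L\asymp\log n$, $\min_\ell p_\ell\asymp dn^\lambda$, $s\asymp dn^\lambda\log n$ of \citet{HTZ26}, whatever its fixed comparison constants.

\begin{theorem}[General structural noise]\label{th:gen}
Let Assumptions~\ref{as:model} and~\ref{as:margin} and condition~\eqref{eq:arch} hold. There are $C_1$, depending only on $A$, and $C_2,n_0$, depending only on $A$ and the model constants, such that the following holds. For $n\ge n_0$, $m\ge2$, $\delta\in(0,1)$ and $1\le R\le n^{1/3}$, with probability at least $1-\delta$,
\[
\cE_\Phi(\hat g_{n,m})\le C_1\mathcal S_{n,m}(\delta)+C_2\bigl[\min\{\Delta,d\Delta^2\}+k\Pr(|\epsilon_1|>R)\bigr],\qquad \Delta=n^{-\gamma_b}+R^\kappa n^{-\Gamma_c}.
\]
\end{theorem}

\subsection{Gaussian and Student-$t$ Structural Noise}

For standard Gaussian noise, the bound of \citet{HTZ26} is
\[
B=\mathcal S_{n,m}(\delta)+\bigl\{\sqrt d\,(\log n)^{\eta/2}+k(\log n)^{-1/2}\bigr\}n^{-r},
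\]
where $\eta=1+\sum_{i=1}^{q_c}\beta_{c,i}$ and
\[
r=\frac{\min\{\beta_b^*\beta_c^*/2,\ \beta_c^*\gamma_b,\ \gamma_c\}}{1+2\beta_{c,0}+\beta_{b,0}+\max\{\beta^*_{b,0}\beta_c^*,\,2\beta^*_{c,0}\}} .
\]
For Student-$t_\nu$ noise with fixed $\nu>0$, it is
\[
B=\mathcal S_{n,m}(\delta)+(\sqrt d+k)\,n^{-r_\nu},\qquad r_\nu=\min\Bigl\{\gamma_b,\frac{\nu\Gamma_c}{\nu+\eta_{c,\nu}}\Bigr\},
\]
where, with an empty inner maximum left out,
\[
\eta_{c,\nu}=1+(\nu+1)\beta_{c,0}+\sum_{i=1}^{q_c}\beta_{c,i}+\max\Bigl\{(\nu+1)\beta^*_{c,0},\ \max_{1\le i<q_c}\beta^*_{c,i},\ 1+\beta^*_{c,q_c}\Bigr\}.
\]

\begin{theorem}[Theorems 4.3 and 4.5 of Hwang, Tan and Zhu]\label{th:main}
Let Assumptions~\ref{as:model} and~\ref{as:margin} and condition~\eqref{eq:arch} hold, with standard Gaussian or Student-$t_\nu$ noise, and let $B$ be the corresponding bound above. For $n\ge n_0$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, we have both $\cE_\Phi(\hat g_{n,m})\le CB$ and
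\[
\cE_F(\cT\hat g_{n,m})\le\frac2{1-\omega}\cE_\Phi(\hat g_{n,m})+\frac{25}{4\sqrt\omega}\,\cE_\Phi(\hat g_{n,m})^{1/2}\le C(B+B^{1/2}).
\]
Here $C$ depends only on $A$ and $\omega$. The threshold $n_0$ depends only on $A$, the model constants and, in the Student-$t$ case, $\nu$.
\end{theorem}

Neither $C$ nor $n_0$ depends on $m$, $\delta$, the dimensions or the intermediate widths. The theorem therefore applies along sequences of models of growing dimension, provided the model constants stay fixed.

\section{Discussion}

The Gaussian and Student-$t$ bounds express the same tradeoff between the truncation level and the tail probability. Once the quantile function is treated as a monotone function, the noise family matters only in the choice of $R$.

The proof also gives a faster rate when the dimensions are fixed. Under the Gaussian hypotheses of Theorem~\ref{th:main}, take $R=\sqrt{2\log n}$ in Theorem~\ref{th:gen} and use the second bound of Proposition~\ref{pr:thr}. This yields
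\[
\cE_F(\cT\hat g_{n,m})=O_p\bigl(n^{-(1-\lambda)/2}(\log n)^{3/2}+n^{-2\gamma_b}+n^{-2\Gamma_c}(\log n)^{\kappa}\bigr),
\]
compared with the order $n^{-\min\{(1-\lambda)/4,\,r/2\}}$, up to logarithms, in \citet{HTZ26}. We do not claim that these rates are optimal. Like the original results, they concern an exact minimizer of the empirical loss.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{pr:est}}

Delete the hidden units that have no nonzero outgoing weight, and pad with inactive units. Every network in $\mathcal G(L,\boldsymbol p,s)$ then has hidden widths exactly $s$, and hence at most $T=2(L+1)s^2d(p+k)$ parameter positions.

Round each parameter toward zero to a multiple of $\theta=\{n(L+1)s^{L+1}\}^{-1}$. Each layer has at most $s$ nonzero parameters, all in $[-1,1]$. By induction, on $[0,1]^{p+k}$ the values in layer $\ell$ are bounded by $s^\ell$, and rounding changes them by at most $\ell s^\ell\theta$. The outputs therefore change by at most $1/n$, and this remains true after applying $\Pi$. The rounded generators form a set $\mathcal N$ with
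\[
\log|\mathcal N|\le s\log(3T/\theta)\le Cs\{L\log s+\log(nd(p+k))\}.
\]

For fixed $g$, the variables $V_i(g)$ are i.i.d.\ and lie in $[-1/2,1]$. By the definition of $\ED_\Phi$, their mean is $\cE_\Phi(g)/2$ plus a constant independent of $g$. The map $u\mapsto\rho(u^2)$ is $1$-Lipschitz and $\|\cdot\|_*\le\sqrt2\|\cdot\|_\infty$, so rounding changes $V_i(g)$ by at most $3/n$.

By Hoeffding's inequality \citep{H63}, the average of the $V_i(g)$ deviates from its mean by more than $u$ with probability at most $2e^{-8nu^2/9}$. A union bound over $\mathcal N$ gives, with probability at least $1-\delta$,
\[
\sup_{g\in\Gfin}\Bigl|\frac1n\sum_iV_i(g)-\E V_1(g)\Bigr|\le\Bigl\{\frac{9\log(2|\mathcal N|/\delta)}{8n}\Bigr\}^{1/2}+\frac6n .
\]
Since $\hat g_{n,m}$ minimizes the average, $\cE_\Phi(\hat g_{n,m})-\inf_g\cE_\Phi(g)$ is at most four times this supremum. \qed

\subsection{Constant-Depth Approximation}

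In this subsection and the next, $N\ge2$ is an integer, and $C$ and $O(\cdot)$ depend only on the model constants.

A \emph{circuit} is a directed acyclic graph whose sources are input variables. Every other node computes an affine function of its parents, possibly followed by $\sigma$, and one node is the output. The size of a circuit is its number of nodes and edges. Call a real function \emph{small} if it is computed by a circuit of depth $O(1)$ and size $O(N)$ whose coefficients are bounded by $N^{O(1)}$.

Sums and compositions of $O(1)$ small functions are small. Absolute values, maxima of two numbers and clipping need only $O(1)$ nodes. If $h:[0,1]\to\R$ is bounded by $N^{O(1)}$, then its linear interpolant
\[
I_Nh(u)=h(0)+\sum_{j=1}^N\bigl\{h(\tfrac jN)-h(\tfrac{j-1}N)\bigr\}\Pi(Nu-j+1)
\]
is small. The first lemma is the only place where circuits are converted into layered networks.

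\begin{lemma}[Realization]\label{le:real}
There is $C_0=O(1)$ such that, under~\eqref{eq:room}, every map $h:[0,1]^{p+k}\to\R^d$ with small coordinates belongs to $\mathcal G(L,\boldsymbol p,s)$.
\end{lemma}

\begin{proof}
We realize one coordinate $h_j$ with width $O(N)$ and $O(N+L)$ nonzero parameters. The $d$ networks can then be placed side by side.

Let $w=\lceil\sqrt N\rceil$, and choose an integer $J=O(1)$ such that $G=w^J$ bounds the coefficients. Insert identity nodes so that all edges join consecutive levels $0,\ldots,H$, with the inputs at level $0$, the output at level $H$, and $H=O(1)$. The size is still $O(N)$.

Store the value $a$ of each node at level $\ell\ge1$ in two units $\sigma(\pm G^{-\ell}a)$, whose difference is $G^{-\ell}a$. For a node that applies $\sigma$, the second unit is zero. By homogeneity of $\sigma$, these units are computed with the original weights divided by $G$ and the original biases divided by $G^\ell$, up to sign. All parameters now lie in $[-1,1]$, and layer $H$ holds $\sigma(\pm G^{-H}h_j)$.

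Copy each of these two numbers into $w$ units. Follow each group by $JH$ layers of $w$ units, where every unit sums the $w$ units of the preceding layer. This multiplies by $w^{JH}=G^H$ and costs $O(w^2)=O(N)$ parameters. Finally, carry $\sigma(\pm h_j)$ unchanged to layer $L$ and output the difference.
\end{proof}

\begin{lemma}[H\"older functions]\label{le:hol}
Let $(t,\beta)$ be fixed, let $D\subseteq[-1,1]^t$ be a box, and let $f:D\to\R$ satisfy $\|f\|_\infty+[f]_\beta\le1$. Then some small function approximates $f$ on $D$ with uniform error $O(N^{-\min\{\beta/t,2\}})$. The implied constants depend only on $(t,\beta)$.
\end{lemma}

\begin{proof}
The interpolant of $u^2$ on $[0,1]$ has error at most $N^{-2}/4$, and $yz=(|y+z|/2)^2-(|y-z|/2)^2$. Multiply successively, clipping to $[-1,1]$ after each step. Thus a small function computes a product of $O(1)$ numbers in $[-1,1]$ with error $O(N^{-2})$.

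Next, define
\[
\Lambda(z)=\sigma\bigl(1-\max_l\sigma(z_l)-\max_l\sigma(-z_l)\bigr),\qquad z\in\R^t .
\]
It has a circuit of size $O(1)$ and vanishes unless $\|z\|_\infty<1$. For $v\in\mathbb Z^t$, the number $\Lambda(z-v)$ is the length of the set
\[
\{u\in[0,1]:v_l\le z_l+u<v_l+1\text{ for all }l\}.
\]
These sets partition $[0,1]$, so $\sum_v\Lambda(z-v)=1$.

Let $J=\lceil N^{1/t}\rceil$. For each of the $O(N)$ points $v\in\{-J,\ldots,J\}^t$, let $y_v$ be the point of $D$ nearest to $v/J$. Write the Taylor polynomial of $f$ at $y_v$ as $P_v(z)=\sum_{|\alpha|<\beta}c_{v,\alpha}z^\alpha$. Its coefficients are bounded by some $C'=O(1)$. If $z\in D$ and $\Lambda(Jz-v)>0$, then $\|z-y_v\|_\infty\le1/J$, and Taylor's theorem gives $|f(z)-P_v(z)|\le CJ^{-\beta}$. Hence $f$ is within $CN^{-\beta/t}$ of
\[
\sum_v\Lambda(Jz-v)P_v(z)=\sum_{|\alpha|<\beta}c_\alpha(z)z^\alpha,\qquad c_\alpha(z)=\sum_vc_{v,\alpha}\Lambda(Jz-v).
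\]
Each $c_\alpha$ is small and bounded by $C'$. It remains only to compute the $O(1)$ products $(c_\alpha(z)/C')z^\alpha$, which the first paragraph does with error $O(N^{-2})$.
\end{proof}

\begin{lemma}[Compositions]\label{le:comp}
Let $f$ be compositional with the parameters of $f^a$, where $a\in\{b,c\}$. Suppose that $D_0,\ldots,D_{q_a+1}$ are boxes with endpoints in $[-M,M]$, where $1\le M=O(N)$. Then there is a map $\tilde f:D_0\to D_{q_a+1}$ such that each $\tilde f_j$ is a small function of a set $S_j$ of $O(1)$ inputs, and
\[
|\tilde f_j(z')-f_j(z)|\le C\Bigl\{M^{1+\max_i\beta_{a,i}}N^{-\gamma_a/\lambda}+\max_{l\in S_j}|z_l'-z_l|^{\beta_a^*}\Bigr\},\qquad z,z'\in D_0 .
\]
Here $f_j$ and $\tilde f_j$ denote the $j$th output coordinates.
\end{lemma}

\begin{proof}
We drop the index $a$ from the layer parameters. Apply Lemma~\ref{le:hol} to each function $u\mapsto f_{i,l}(Mu)/\{(1+K_i)M^{1+\beta_i}\}$ and undo the scaling. Clip the result to the corresponding side of $D_{i+1}$, which cannot increase the error. This gives a small approximation of $f_{i,l}$ with error at most
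\[
\varepsilon_i=CM^{1+\beta_i}N^{-\beta_i/\{\lambda(t_i+\beta_i)\}} .
\]
Here we used $\lambda\min\{\beta_i/t_i,2\}\ge\beta_i/(t_i+\beta_i)$, which follows from $\lambda\ge t_i/(t_i+\beta_i)$ and $\lambda\ge1/2$. Let $\tilde f$ be the composition of the approximate layers.

Fix $j$. At each stage, at most $\prod_it_i=O(1)$ coordinates feed into output $j$, whatever the intermediate widths. Thus $\tilde f_j$ is small. Let $S_j$ be the set of such coordinates at the input.

Run the approximate composition from $z'$ and the exact one from $z$. Let $e_i$ be their largest difference over the coordinates of $D_i$ that feed into output $j$. By~\eqref{eq:holder}, $e_{i+1}\le\varepsilon_i+K_ie_i^{\beta_i\wedge1}$. Since $u\mapsto u^{\beta_i\wedge1}$ is subadditive, iteration gives
\[
e_{q+1}\le C\Bigl(e_0^{\beta_a^*}+\sum_i\varepsilon_i^{\beta_i^*/\beta_i}\Bigr).
\]
The claim follows from $\beta_i^*/\beta_i\le1$ and the definition of $\gamma_a$.
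\end{proof}

\subsection{Proof of Proposition~\ref{pr:app}}

\noindent\textbf{Noise.}
Let $Q$ be $F^{-1}$ clipped to $[-R,R]$, with $Q(0)=-R$ and $Q(1)=R$. Its interpolant $\tilde Q=I_NQ$ is small and takes values in $[-R,R]$. On each interval $[(j-1)/N,j/N]$, both functions lie between the endpoint values of $Q$. Therefore
\begin{equation}\label{eq:quant}
\int_0^1|\tilde Q-Q|\le\frac1N\sum_{j=1}^N\bigl\{Q(\tfrac jN)-Q(\tfrac{j-1}N)\bigr\}=\frac{2R}N .
\end{equation}
For fixed $x$, define
\[
W=\bigl(f^c(x,F^{-1}(\xi)),\mathbf 1\{f^b(x,\xi)\ge0\}\bigr),\qquad W_R=\bigl(f^c(x,Q(\xi)),\mathbf 1\{f^b(x,\xi)\ge0\}\bigr).
\]
Then $W\sim P_{Y\mid X=x}$ and $\Pr(W\ne W_R)\le k\Pr(|\epsilon_1|>R)$. We construct a generator $g$, the same for all $x$, and bound the coordinates of $e=g(x,\xi)-W_R$.

\medskip
\noindent\textbf{Continuous block.}
By~\eqref{eq:holder}, $|f^c_{i,j}(z)|\le C_{\rm anc}+K_{c,i}\max\{1,\|z\|_\infty\}$. After restricting $f^c$ to $[0,1]^p\times[-R,R]^k$, we may therefore take all its domains to be boxes with endpoints $O(R)$. Apply Lemma~\ref{le:comp} with $M=CR$, and put $h^c(x,\xi)=\tilde f^c(x,\tilde Q(\xi))$. Each coordinate of $h^c$ is small, because it reads only $O(1)$ noise variables.

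The lemma, Jensen's inequality and~\eqref{eq:quant} give, for each continuous coordinate,
\[
\E|e_j|\le C\bigl\{R^{\kappa-1}N^{-\gamma_c/\lambda}+(R/N)^{\beta_c^*}\bigr\}\le CR^{\kappa-1}N^{-\Gamma_c/\lambda}.
\]
The last step uses $\Gamma_c/\lambda\le\beta_c^*\le1$. Since also $|e_j|\le CR$, both $\E|e_j|$ and $\E e_j^2$ are at most $C\Delta_N$.

\medskip
\noindent\textbf{Binary block.}
Lemma~\ref{le:comp}, with $M=O(1)$ and $z'=z$, gives $\|\tilde f^b-f^b\|_\infty\le\varepsilon$, where $\varepsilon=CN^{-\gamma_b/\lambda}$ and $C\ge1$. Put $h^b=\tilde f^b/\varepsilon$, whose coordinates are small. If $|f^b_j|>2\varepsilon$, then $\Pi(h^b_j)=\mathbf 1\{f^b_j\ge0\}$. Assumption~\ref{as:margin} holds for all $u>0$ with constant $\max\{C_\gamma,1/r_0\}$. Thus, for each binary coordinate,
\[
\E e_j^2\le\E|e_j|\le\Pr\bigl(|f^b_j(x,\xi)|\le2\varepsilon\bigr)\le C\Delta_N .
\]

\medskip
\noindent\textbf{Coupling.}
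By Lemma~\ref{le:real}, $g=(h^c,\Pi(h^b))$ belongs to $\Gfin$. The second-moment bounds give $\E\|e\|_*^2\le C\Delta_N$. The first-moment bounds, with the Euclidean norm of each block bounded by its $\ell^1$ norm, give $\E\|e\|_*\le C\sqrt d\,\Delta_N$. By~\eqref{eq:coupling},
\begin{align*}
\ED_\Phi(P_{g\mid X=x},P_{Y\mid X=x})&\le2\bigl\{\E\|e\|_*+\Pr(W\ne W_R)\bigr\}^2\\
&\le C\min\{\Delta_N,d\Delta_N^2\}+4k\Pr(|\epsilon_1|>R).
\end{align*}
This holds for every $x$, so we may average over $X$. \qed

\subsection{Proof of Proposition~\ref{pr:thr}}

Fix $x$. Let $Z\sim P=P_{g\mid X=x}$ and $W\sim Q=P_{Y\mid X=x}$, and put $v(z)=d_b^{-1}\sum_jz_j^b(1-z_j^b)$. Let $z_0$ be a point whose binary coordinates all equal $1/2$. Then $\|z^b-z_0^b\|^2/d_b=1/4-v(z)$, so
\[
\langle\psi_B(z),\psi_B(z_0)\rangle=\frac1{5/4-v(z)}\ge\frac45+\frac{16}{25}v(z),
\]
with equality when $v(z)=0$. Since $v(W)=0$, identity~\eqref{eq:hilbert} and the Cauchy--Schwarz inequality give
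\[
\E v(Z)\le\tfrac{25}{16}\,\ED_B(P,Q)^{1/2}.
\]
Next, the triangle inequality in~\eqref{eq:hilbert} and the bound~\eqref{eq:coupling} give
\[
\ED_F(P_{\cT Z},Q)\le2\ED_F(P,Q)+4\bigl(\E\|Z-\cT Z\|_*\bigr)^2 .
\]
Thresholding moves a number $u\in[0,1]$ by $\min\{u,1-u\}$, which is at most both $\sqrt{u(1-u)}$ and $2u(1-u)$. Hence $\|z-\cT z\|_*^2\le v(z)$ and $\|z-\cT z\|_*\le2\sqrt{d_b}\,v(z)$. The last term in the display is therefore at most both
\[
4\E v(Z)\le\tfrac{25}4\ED_B(P,Q)^{1/2}\qquad\text{and}\qquad16d_b\{\E v(Z)\}^2\le40d_b\,\ED_B(P,Q).
\]
Average over $X$, using Jensen's inequality for the square root. \qed

\subsection{Proofs of Theorems~\ref{th:gen} and~\ref{th:main}}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Let $N$ be the integer part of $n^\lambda/(2AC_0)$. For large $n$, condition~\eqref{eq:arch} implies~\eqref{eq:room}, and $N\ge\max\{2,n^{1/3}\}$ because $\lambda\ge1/2$. Thus Proposition~\ref{pr:app} applies, with $\Delta_N\le C\Delta$. Condition~\eqref{eq:arch} also gives
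\[
s\{L\log s+\log(nd(p+k))\}\le C_A\,dn^\lambda\ell_n
\]
for a constant $C_A$ depending only on $A$. Proposition~\ref{pr:est} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We choose $R$ so that the bracket in Theorem~\ref{th:gen} is $o(B-\mathcal S_{n,m}(\delta))$, uniformly in the dimensions.

\emph{Gaussian noise.} Take $R=\sqrt{2\log n}$. Since $\beta_b^*,\beta_c^*\le1$ and the denominator of $r$ exceeds one, we have $r<\min\{\gamma_b,\Gamma_c\}\le1/2$. Therefore
\[
\Delta=o(n^{-r}),\qquad \Pr(|\epsilon_1|>R)\le2/n=o\bigl((\log n)^{-1/2}n^{-r}\bigr).
\]

\emph{Student-$t_\nu$ noise.} Take $R=n^{\Gamma_c/(\nu+\kappa)}\le n^{1/4}$. Since $\eta_{c,\nu}>2+\sum_{i=0}^{q_c}\beta_{c,i}\ge\kappa$,
\[
R^\kappa n^{-\Gamma_c}=R^{-\nu}=n^{-\nu\Gamma_c/(\nu+\kappa)}=o(n^{-r_\nu}).
\]
Thus $\Pr(|\epsilon_1|>R)\le C_\nu R^{-\nu}=o(n^{-r_\nu})$. Also $\Delta\le2n^{-r_\nu}$, so
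\[
\min\{\Delta,d\Delta^2\}\le\sqrt d\,\Delta^{3/2}=o(\sqrt d\,n^{-r_\nu}).
\]

In both cases, for large $n$, Theorem~\ref{th:gen} gives $\cE_\Phi(\hat g_{n,m})\le\max\{C_1,1\}B$ with probability at least $1-\delta$. On the same event, the bound for $\cE_F(\cT\hat g_{n,m})$ follows from Proposition~\ref{pr:thr}, because $\cE_F\le\cE_\Phi/(1-\omega)$ and $\cE_B\le\cE_\Phi/\omega$.
\end{proof}

\end{document}
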